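# The Instance-Optimal Convergence Constant of Federated Learning with Learnable Binarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Binarizing model updates reduces the uplink cost of federated learning, and FedBAT (Li et al., 2024) proposes to learn the binarizer. Its $O(1/T)$ guarantee for strongly convex losses, however, covers only a fixed binarizer. We determine the best leading constant that any learned binarizer, or any other protocol with stateless clients and finite messages, can attain. Under a regularity condition, the result holds for each individual problem, in every dimension, and for every message size, number of local steps and participation rate. A protocol that knows neither the Hessian nor the noise law attains the constant within a factor $1+\varepsilon$, and a local minimax lower bound matches it. The constant is finite exactly when the gradient noise at the optimum lies in the Lorentz space $L^{2,1}$, so bounded variance alone is not enough. We also evaluate the constant for scalar problems and in the limit of many local steps.

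## 1. Introduction

Federated learning (FL) trains a shared model on data that remain with the clients (McMahan et al., 2017). Uploads are expensive, so many methods send about one bit per coordinate. In FedBAT (Li et al., 2024), a client uploads a sign vector and a step size, and keeps no state between rounds. For $L$-smooth, $\mu$-strongly convex losses and $T=R\tau$ steps in $R$ rounds, its main theorem gives

$$
\limsup_{T\to\infty}T\,\big(\mathbb E F(\mathbf w_T)-F^*\big)\le \frac{2\kappa B}{\mu},\tag{1}
$$

$$
B=\sum_kp_k^2\sigma^2+6L\Gamma+8(1+q^2)(\tau-1)^2G^2+4\sum_kp_k^2q^2\tau^2G^2 .
$$

Here $\kappa=L/\mu$, and $\sigma,\Gamma,G,q$ measure noise, heterogeneity, gradient size and binarization error. A second theorem treats partial participation with equal weights. Both fix the step size at $\|\boldsymbol m\|_\infty$, where $\boldsymbol m$ is the update. How much can be gained by learning the binarizer is left open.

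The dependence on heterogeneity can be reduced with control variates (Mishchenko et al., 2019; Huang et al., 2023). Lower bounds on the order of the error are known for worst-case problems (Barnes et al., 2020; Kim, 2026). Sharp asymptotics are available for prescribed compressors (Philippenko & Dieuleveut, 2024) and for scalar models with a known noise shape (Kipnis & Duchi, 2022). To our knowledge, the best constant over all protocols for a given optimization problem has not been determined.

Our contributions are as follows.

- We define a constant $\mathcal C$ that depends on the problem only through the Hessian and the noise laws at the optimum. A protocol that learns its binarizer replaces the right side of (1) by $(1+\varepsilon)\mathcal C$, for arbitrary weights and participation (Theorem 1).
- We prove that no interactive protocol with stateless clients improves on $\mathcal C$ in the local minimax sense (Theorem 2).
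- We give a necessary and sufficient condition for $\mathcal C<\infty$, and a closed form in one dimension (Theorem 3).
- We show that, as $\tau\to\infty$, $\mathcal C$ converges to the value of a Gaussian quantization problem (Theorem 4). In contrast, (1) grows like $\tau^2$.

## 2. Preliminaries

The server and $N$ clients minimize

$$
F(\mathbf w)=\sum_{k=1}^Np_kF_k(\mathbf w),\qquad F_k(\mathbf w)=\mathbb E_{\xi\sim P_k}F_k(\mathbf w,\xi),\qquad \mathbf w\in\mathbb R^d,
$$

where $p_k>0$ and $\sum_kp_k=1$. Samples take values in standard Borel spaces.

Fix an integer $M\ge2$. An **$M$-ary protocol** runs for $R$ rounds, each of the following form.

1. A uniformly random set of $K$ clients is selected, independently of the past.
2. The server sends arbitrary instructions to each selected client.
3. Each selected client draws $\tau$ fresh independent samples from $P_k$ and may query their losses and gradients anywhere. It has no other access to $P_k$.
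4. The client uploads one of $M$ symbols and retains nothing.

Shared randomness is allowed. At the end the server outputs $\hat{\mathbf w}$.

FedBAT with a 32-bit step size is such a protocol with $M=2^{d+32}$, whether or not the step size is learned. Control variates computed from past uploads are also covered, because the server can store them.

For a random vector $X$, the Lorentz norm is

$$
\|X\|_{2,1}=\int_0^\infty\sqrt{\Pr(\|X\|>t)}\,dt .
$$

It is finite if $X$ has a finite moment of some order above two. It satisfies $\|X\|_{2,1}\le\|X\|_{L^\infty}$ and $\|X\|_{2,1}\le2\|X\|_{L^4}$.

## 3. Methodology

### 3.1 Motivations and Objectives

The usual analyses require a message that is unbiased for every input. A server that already has a rough estimate of the gradient distribution needs less. It is enough that the mean message responds correctly, to first order, to the error in that estimate. We therefore learn the code of least variance that meets this first-order condition.

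### 3.2 Learnable Binarization

A **code** on i.i.d. inputs $\xi_1,\dots,\xi_\tau$ is a centered, square-integrable random vector

$$
Y=\psi\big(\omega,Q(\omega,\xi_1,\dots,\xi_\tau)\big).
$$

Here $\omega$ is independent shared randomness, the encoder $Q$ takes at most $M$ values, and $\psi$ is the decoder. The **influence** of the code is

$$
\varphi_Y(x)=\sum_{i=1}^\tau\mathbb E[Y\mid \xi_i=x].
$$

For a random vector $X$, define

$$
V(X)=\inf\big\{\mathbb E\|Y\|^2:\ Y\text{ is a code on }\tau\text{ copies of }X,\ \ \varphi_Y(X)=X-\mathbb EX\ \text{ a.s.}\big\},\tag{2}
$$

with $\inf\emptyset=\infty$. This quantity depends only on $M$, $\tau$ and the law of $X$. Every unbiased $M$-ary compressor of the sample mean with finite variance is feasible after centering. For $\tau>1$, biased compressors can be feasible too.

### 3.3 Federated Training with a Learned Code

The protocol uses a simple one-bit mean estimator, constructed in Lemma 2. We call its output a *coarse estimate*. A coarse estimate of size $m$ uses $O(m)$ messages and has mean squared error $O(1/m)$. To estimate $\nabla F$, we combine the clients' estimates with weights $p_k$.

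**Algorithm 1.** The inputs are $R,\varepsilon,L,\mu$ and a closed ball $\mathcal B$, centered at $\mathbf w_0$, that contains the minimizer in its interior. Put $n=\lfloor KR/((1+\varepsilon)N)\rfloor$. Choose a constant $c>0$ so small that, for large $R$, Steps 1–3 and the coarse estimate in Step 5 use at most $\varepsilon n/2$ messages per client.

1. **Warm up.** Let $r=1-\mu/(4L)$ and $j_*=\lceil\log R/\log(1/r)\rceil$. From $\mathbf w_0$, take $j_*$ projected gradient steps on $\mathcal B$ with learning rate $1/(2L)$. Step $j$ uses a coarse estimate of size $\lceil cRr^{j_*-j}\rceil$. Do this three times independently, and let $\mathbf u$ be a member of the closest pair of outputs.

2. **Learn the curvature.** Let $h=R^{-1/4}$. Form the matrix whose $i$-th column is $h^{-1}$ times a coarse estimate of $\nabla F(\mathbf u+h\mathbf e_i)$ of size $\lceil cR\rceil$. Symmetrize it and clip its eigenvalues to $[\mu,L]$ to obtain $\hat H$.

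3. **Learn the noise.** Let $s=\lceil\log R\rceil$ and $\mathcal A=s^{-1}\mathbb Z^d\cap[-s,s]^d$. A client rounds $g=\nabla F_k(\mathbf u,\xi)$ to the nearest point of $\mathcal A$. With probability $s^{-3}$ it substitutes a uniform point of $\mathcal A$. Call the result $A$. For each $x\in\mathcal A$, collect $\lceil cR/|\mathcal A|\rceil$ fresh bits $\mathbf 1\{A=x\}$. Normalize the frequencies to a law $\hat\nu_k$.

4. **Learn the code.** For each $k$, choose a code $Y_k$ within $1/R$ of the infimum (2) for $\hat H^{-1/2}A$, where $A\sim\hat\nu_k$.

5. **Upload.** Collect $n$ messages with this code from client $k$, and let $\bar Y_k$ be their decoded average. Also obtain a coarse estimate $\hat b_k$ of $\mathbb E[g-A]$ of size $\lceil cR\rceil$.

6. **Aggregate.** Set
$$
\hat g=\sum_kp_k\big(\mathbb E_{\hat\nu_k}A+\hat H^{1/2}\bar Y_k+\hat b_k\big),\qquad \tilde{\mathbf w}=\mathbf u-\hat H^{-1}\hat g .
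$$
Output $\tilde{\mathbf w}$ if $\|\tilde{\mathbf w}-\mathbf u\|\le R^{-1/4}$, and $\mathbf u$ otherwise.

Requests wait until the relevant client is selected. If the rounds run out, or a frequency in Step 3 is zero, output $\mathbf w_0$.

## 4. Convergence Analysis

**Notations.** Let $\mathbf w^*$ minimize $F$ and let $H=\nabla^2F(\mathbf w^*)$. For $\xi\sim P_k$, define

$$
X_k=H^{-1/2}\big(\nabla F_k(\mathbf w^*,\xi)-\nabla F_k(\mathbf w^*)\big),\qquad
\boxed{\ \mathcal C=\frac{\tau N}{2K}\sum_{k=1}^Np_k^2\,V(X_k).\ }
$$

A protocol tailored to one problem could simply output its minimizer, so we measure risk on a shrinking neighborhood. Let $\mathcal U_\delta$ consist of all $P'=(P'_1,\dots,P'_N)$ with $|dP_k'/dP_k-1|\le\delta$ for every $k$. Write $F'$ for the corresponding objective and $\mathbf w'$ for its minimizer. The local risk of a protocol is

$$
\mathcal R_{R,a}=\sup_{P'\in\,\mathcal U_{a/\sqrt R}}\mathbb E_{P'}\big[F'(\hat{\mathbf w})-F'(\mathbf w')\big].
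$$

The case $a=0$ is the ordinary error $\mathbb EF(\hat{\mathbf w})-F^*$.

**Assumption 1.** $F$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** $\mathbb E\|\nabla F_k(\mathbf w^*,\xi)-\nabla F_k(\mathbf w^*)\|^2\le\sigma^2$ for every $k$.

**Assumption 3.** $\nabla F$ is differentiable at $\mathbf w^*$. Each $\nabla F_k(\cdot,\xi)$ is Lipschitz with a constant $\ell_k(\xi)$ satisfying $\|\ell_k\|_{2,1}<\infty$.

We assume neither bounded gradients nor convexity of the individual $F_k$. Assumption 3 is additional to those of Li et al. (2024). Its second part holds for every finite dataset with smooth sample losses. Its first part holds for almost every linear perturbation of $F$, by Rademacher's theorem and because the Lipschitz map $\nabla F$ preserves null sets.

All proofs are in the appendices.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\mathcal C<\infty$. For every $\varepsilon>0$ and $a\ge0$, Algorithm 1 satisfies*

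$$
\limsup_{R\to\infty}\ T\,\mathcal R_{R,a}\le(1+\varepsilon)\,\mathcal C .
$$

**Theorem 2.** *Let Assumptions 1–3 hold. Then*

$$
\lim_{a\to\infty}\ \liminf_{R\to\infty}\ \inf\ T\,\mathcal R_{R,a}\ \ge\ \mathcal C ,
$$

*where the infimum is over all $M$-ary protocols, including those that know $P_1,\dots,P_N$ and $a$. This also holds when $\mathcal C=\infty$.*

**Remark 1.** Together, the theorems identify $\mathcal C$ as the exact local minimax constant for all $d,M,\tau,N,K$ and $p$.

Let $\bar X$ be the mean of $\tau$ copies of a centered $X$. A feasible code has $\mathbb E\langle Y,\bar X\rangle=\mathbb E\|\bar X\|^2$, so

$$
V(X)=\mathbb E\|X\|^2/\tau+\inf_Y\mathbb E\|Y-\bar X\|^2 .
$$

The first term gives the classical uncompressed constant. The second is the unavoidable cost of binarization. It vanishes exactly when $\bar X$ takes at most $M$ values.

**Theorem 3.** *Under Assumptions 1–3, the following hold.*

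*(a) $\mathcal C<\infty$ if and only if $\|X_k\|_{2,1}<\infty$ for every $k$.*

*(b) If $d=\tau=1$, $M=2$, and $X_k$ has distribution function $\Phi$, then*

$$
V(X_k)=\Big(\int_{\mathbb R}\sqrt{\Phi(t)(1-\Phi(t))}\,dt\Big)^2 .
$$

*(c) If $M\ge2^{d+32}$ and each $P_k$ is uniform on at most $2^{60}/\tau$ data points, then*

$$
\mathcal C\le\frac NK\cdot\frac{\sum_kp_k^2\sigma^2}{\mu}.
$$

**Remark 2.** Part (c) uses FedBAT's message budget. For $K=N$, it keeps only the first of the four terms of $B$ and removes the factor $2\kappa$ from (1).

**Remark 3.** Noise with $\Pr(\|X\|>t)\asymp(t\log t)^{-2}$ has finite variance but infinite Lorentz norm. For such noise, no protocol with a fixed finite alphabet has error $O(1/T)$ uniformly on any $\mathcal U_\delta$ with $\delta>0$. This does not contradict (1), whose proof transmits the step size as an exact real number.

For the last result, let $Z\sim\mathcal N(0,I_d)$. Let $\mathcal J_M$ be the convex hull of the matrices $\operatorname{Cov}(\mathbb E[Z\mid Q(Z)])$, where $Q$ ranges over maps with at most $M$ values.

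**Theorem 4.** *Let $X$ have a finite fourth moment and a nonsingular covariance $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_d$. Then*

$$
\lim_{\tau\to\infty}\tau V(X)=W(\Sigma):=\inf_{J\in\mathcal J_M,\ J\succ0}\operatorname{tr}(\Sigma J^{-1}).
$$

*(a) If $\Sigma$ is a multiple of $I$, then $W(\Sigma)=\operatorname{tr}\Sigma/(1-D)$. Here $D$ is the least mean squared error per coordinate of an $M$-point quantizer of $Z$.*

*(b) If $M=2^d$, then as $d\to\infty$, uniformly in $\Sigma$,*

$$
W(\Sigma)=(1+o(1))\min\Big\{\sum_i\frac{\lambda_i}{1-4^{-b_i}}:\ b_i>0,\ \sum_ib_i\le d\Big\}.
$$

**Remark 4.** Local steps can lower the cost of binarization. For scalar Gaussian noise and one-bit messages, the ratio of $\mathcal C$ to the uncompressed constant is about $2.61$ at $\tau=1$. It tends to $\pi/2$ as $\tau\to\infty$, although the message stays one bit long.

## 5. Related Work

### 5.1 Communication-Efficient Federated Learning

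DIANA (Mishchenko et al., 2019) and SCALLION (Huang et al., 2023) compress differences from control variates. Their guarantees use a worst-case variance parameter of the compressor. Philippenko & Dieuleveut (2024) show how the full covariance of a given compressor affects least-squares regression. We optimize over the compressor and the entire protocol.

Error feedback (Karimireddy et al., 2019) stores a real vector on each client and is outside our model. Statistical inference with decayed error feedback is studied in arXiv:2612.43280.

### 5.2 Binarization

Barnes et al. (2020) combine Fisher information with the van Trees inequality under bit constraints, and Kim (2026) applies this approach to optimization. Kipnis & Duchi (2022) obtain the factor $\pi/2$ for a scalar Gaussian location model. Jiang et al. (2026) solve a Gaussian minimax problem for unbiased one-bit codes. Lau & Scarlett (2025) estimate means from one-bit queries at several scales, an idea that also underlies Lemma 2.

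The rotated signs in Theorem 3(c) are from DRIVE (Vargaftik et al., 2021). The factor $1-4^{-b}$ is classical in the Gaussian CEO problem (Oohama, 1998).

Without compression, the optimal constant is due to Polyak & Juditsky (1992) and Duchi & Ruan (2021). We use the latter's device of tilting the sample distribution. Hájek projections and one-step estimators are standard (van der Vaart, 1998), and the selection among warm-up runs follows Nemirovski & Yudin (1983). The closest precedent for learning an optimal channel is Steinberger (2024), who treats parametric estimation under local privacy.

The new ingredients here are the functional (2), its equivalence to the squared Lorentz norm, and the extraction of a feasible code from an arbitrary interactive protocol.

## 6. Conclusion

We determined, problem by problem, the optimal constant in the $O(1/T)$ rate of strongly convex FL with stateless clients and finite messages.

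The result is asymptotic in $R$ and requires Assumption 3. Algorithm 1 establishes attainability but is not practical, since its grid is exponential in $d$. We do not prove that FedBAT's straight-through rule attains $\mathcal C$, and we do not address non-convex objectives.

## A. Proof of Theorem 1

### A.1 Additional Notation

Write $\|x\|_H^2=x^\top Hx$. All limits are as $R\to\infty$, uniformly over $P'\in\mathcal U_{a/\sqrt R}$. Constants may depend on the problem, $a$ and $\varepsilon$.

### A.2 Key Lemmas

**Lemma 1** (Properties of $V$).

*(a) Let $Y$ be a code on copies of $\xi$, and let $X=X(\xi)$ be centered. If $\mathbb E[\varphi_Y(\xi)\mid X]=X$, then $V(X)\le\mathbb E\|Y\|^2$.*

*(b) For jointly distributed $X$ and $X'$, $\sqrt{V(X+X')}\le\sqrt{V(X)}+\sqrt{V(X')}$.*

*(c) $\sqrt{V(X)}\le2d\min\{\|X\|_{2,1},\|\bar X\|_{2,1}\}$, where $\bar X$ is the mean of $\tau$ copies of $X$.*

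*(d) For centered $X$, $\|X\|_{2,1}\le2\tau\sqrt{M\,V(X)}$.*

By (b) and (c), every coupling of two vectors with finite Lorentz norms satisfies

$$
\big|\sqrt{V(X)}-\sqrt{V(X')}\big|\le2d\,\|X-X'\|_{2,1}.\tag{3}
$$

**Lemma 2** (Coarse estimates). *Suppose a client can compute $Z\in\mathbb R^d$ from a fresh sample. For every $m\ge1$, there is an estimator $\hat z$ that does not depend on the law of $Z$, uses two batches of at most $C_dm$ one-bit messages, and satisfies*

$$
\mathbb E\|\hat z-\mathbb EZ\|^2\le\Psi_d(\|Z\|_{2,1})/m .
$$

*The function $\Psi_d$ is continuous and nondecreasing, with $\Psi_d(0)=0$.*

**Lemma 3** (Local expansion). *For large $R$, $F'$ is $2L$-smooth and $\mu/2$-strongly convex, and $\|\mathbf w'-\mathbf w^*\|=O(R^{-1/2})$. Uniformly over $\|\mathbf w-\mathbf w'\|\le2R^{-1/4}$,*

$$
\|\nabla F'(\mathbf w)-H(\mathbf w-\mathbf w')\|=o(1)\big(\|\mathbf w-\mathbf w'\|+R^{-1/2}\big),\tag{4}
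$$

$$
F'(\mathbf w)-F'(\mathbf w')=\tfrac12\|\mathbf w-\mathbf w'\|_H^2+o(1)\big(\|\mathbf w-\mathbf w'\|^2+R^{-1}\big).\tag{5}
$$

**Lemma 4** (Warm-up). *Suppose $\mathcal C<\infty$ and all requests are answered. Then $R\|\mathbf u-\mathbf w'\|^2$ is uniformly integrable, and $\hat H\to H$ in probability.*

### A.3 Completing the Proof of Theorem 1

**Participation.** The protocol uses $O(\log R)$ sequential batches. Their size bounds add up to at most $(1+\varepsilon/2)n$ messages per client.

Divide time into slots of $\lceil\sqrt R\rceil$ rounds and fix $\eta>0$. By Hoeffding's inequality, with probability $1-o(1/R)$, every client is selected in at least a fraction $(1-\eta)K/N$ of every slot. The protocol then needs at most

$$
\frac{1+\varepsilon/2}{(1+\varepsilon)(1-\eta)}R+O(\sqrt R\log R)
$$

rounds. This is less than $R$ for small $\eta$ and large $R$.

The output always lies in a bounded set, so events of probability $o(1/R)$ are negligible. The schedule is independent of the samples. We may therefore assume that all requests are answered.

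**Rounding.** Since $\mathcal C<\infty$, Lemma 1(d) shows that

$$
\bar g=\|\nabla F_k(\mathbf w^*,\xi)\|+\operatorname{diam}(\mathcal B)\,\ell_k(\xi)
$$

has finite Lorentz norm. For every $\mathbf u\in\mathcal B$, we have $\|g\|\le\bar g$ and

$$
\|g-A\|\le\sqrt d/s+\bar g\,\mathbf 1\{\bar g>s\}+2s\sqrt d\,\mathbf 1\{\text{a substitution occurs}\}.
$$

The Lorentz norm of the second term tends to zero by dominated convergence. That of the third is $2\sqrt{d/s}$. Also $P_k'\le2P_k$ for large $R$. Hence

$$
\|g-A\|_{2,1}\to0\quad\text{under both }P_k\text{ and }P_k',\text{ uniformly in }\mathbf u.\tag{6}
$$

By Lemma 2, $\hat b_k$ has mean squared error $o(1/R)$.

**The learned code.** Given $\mathbf u$, let $\nu_k$ be the law of $A$ under $P'_k$. Its masses are at least $s^{-3}/|\mathcal A|$, and $|\mathcal A|$ is polylogarithmic in $R$. By Hoeffding's inequality, all frequencies in Step 3 are accurate to $R^{-2/5}$ with probability $1-o(1/R)$. Thus the event

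$$
\mathcal E=\big\{\|\nu_k/\hat\nu_k-1\|_\infty\le R^{-1/3}\text{ for all }k\big\}
$$

has probability $1-o(1/R)$. We restrict all remaining expectations to $\mathcal E$.

Let $\hat V_k=V(\hat H^{-1/2}A)$ with $A\sim\hat\nu_k$. On $\mathcal E$, the law $\hat\nu_k$ is within total variation $O(R^{-1/3})$ of the law of $A$ under $P_k$. A maximal coupling of these laws has Lorentz distance $O(sR^{-1/6})=o(1)$.

Apply (3) first to this coupling and then to (6). Finally use $\|g-\nabla F_k(\mathbf w^*,\xi)\|\le\ell_k(\xi)\|\mathbf u-\mathbf w^*\|$ and Lemma 4. This shows that

$$
\hat V_k\text{ is bounded on }\mathcal E,\qquad \hat V_k\to V(X_k)\text{ in probability}.\tag{7}
$$

**Bias and variance.** Condition on Steps 1–4 and put $\rho=\nu_k/\hat\nu_k-1$. Expanding the product and using the influence constraint gives

$$
\begin{aligned}
\mathbb E_{\nu_k}Y_k&=\mathbb E_{\hat\nu_k}\Big[Y_k\prod_{i=1}^\tau(1+\rho(A_i))\Big]\\
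&=\mathbb E_{\hat\nu_k}\big[\hat H^{-1/2}(A-\mathbb E_{\hat\nu_k}A)\,\rho(A)\big]+O(\|\rho\|_\infty^2)\\
&=\hat H^{-1/2}\big(\mathbb E_{\nu_k}A-\mathbb E_{\hat\nu_k}A\big)+O(R^{-2/3}).
\end{aligned}
$$

The remainder is uniform because $\mathbb E_{\hat\nu_k}\|Y_k\|^2$ is bounded, by (7). Similarly,

$$
\mathbb E_{\nu_k}\|Y_k\|^2\le(1+R^{-1/3})^\tau(\hat V_k+1/R).
$$

Let $\zeta=\sum_kp_k(\bar Y_k-\mathbb E_{\nu_k}Y_k)$. The bias calculation and the bound for $\hat b_k$ give

$$
\hat g-\nabla F'(\mathbf u)=\hat H^{1/2}\zeta+o_{L^2}(R^{-1/2}).
$$

The messages are conditionally independent. Moreover, $\|H^{1/2}\hat H^{-1/2}\|$ is bounded and tends to $1$ in probability. By (7) and bounded convergence,

$$
n\,\mathbb E\|\hat H^{-1/2}\zeta\|_H^2\le\sum_kp_k^2V(X_k)+o(1).
$$

**The final step.** Write

$$
\tilde{\mathbf w}-\mathbf w'=\big[\mathbf u-\mathbf w'-\hat H^{-1}\nabla F'(\mathbf u)\big]-\hat H^{-1}\big(\hat g-\nabla F'(\mathbf u)\big).
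$$

The bracket is $O(\|\mathbf u-\mathbf w'\|)$. By (4) and Lemma 4, it is also $o(R^{-1/2})$ in probability. Uniform integrability therefore makes it $o(R^{-1/2})$ in $L^2$. Consequently,

$$
n\,\mathbb E\|\tilde{\mathbf w}-\mathbf w'\|_H^2\le\sum_kp_k^2V(X_k)+o(1).\tag{8}
$$

Consider the event that $\|\tilde{\mathbf w}-\mathbf u\|>R^{-1/4}$ or $\|\mathbf u-\mathbf w'\|>R^{-1/4}$. Its probability tends to zero, and on it $\|\hat{\mathbf w}-\mathbf w'\|\le2\|\mathbf u-\mathbf w'\|$. By smoothness and uniform integrability, it contributes $o(1/R)$ to the risk.

Outside this event, $\hat{\mathbf w}=\tilde{\mathbf w}$ and (5) applies. By (8), the risk is at most

$$
\frac1{2n}\sum_kp_k^2V(X_k)+o(1/R).
$$

Since $T/n\to(1+\varepsilon)\tau N/K$, the theorem follows. ∎

### A.4 Deferred Proofs of Key Lemmas

***Proof of Lemma 1.*** (a) Given inputs $X_i$, draw $\xi_i$ from the conditional law of $\xi$ given $X=X_i$, and apply the code. Include the extra randomness in $\omega$. The new code has the same second moment, and its influence is $\mathbb E[\varphi_Y(\xi)\mid X]=X$.

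(b) We may assume that $X$ and $X'$ are centered. Take feasible codes $Y$ and $Y'$, and regard both as codes on copies of $(X,X')$. Using a shared coin, output $Y/\lambda$ with probability $\lambda$ and $Y'/(1-\lambda)$ otherwise. The influence is $X+X'$, and the second moment is $\mathbb E\|Y\|^2/\lambda+\mathbb E\|Y'\|^2/(1-\lambda)$. Apply (a) and optimize $\lambda$.

(c) Let $Z$ be a nonconstant scalar variable with distribution function $\Phi$ and finite Lorentz norm. Put

$$
\mathcal S(Z)=\int\sqrt{\Phi(1-\Phi)}\,dt\le2\|Z\|_{2,1}.
$$

Draw a shared threshold $U$ with density $f=\sqrt{\Phi(1-\Phi)}/\mathcal S(Z)$, and set

$$
Y=\frac{\mathbf 1\{Z>U\}-(1-\Phi(U))}{f(U)}.\tag{9}
$$

Integrating over $U$ gives $\mathbb E[Y\mid Z]=Z-\mathbb EZ$ and $\mathbb EY^2=\mathcal S(Z)^2$. Apply (9) to one coordinate of the first input, or to one coordinate of $\bar X$. Either choice is feasible for that coordinate of $X$. Combine the $d$ coordinates using (b).

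(d) For $m\ge1$, define $f(0)=0$ and

$$
f(x)=\frac{x}{\|x\|}\min\big\{m,\ \Pr(\|X\|\ge\|x\|)^{-1/2}\big\}.
$$

Then $\Pr(\|f(X)\|>t)\le t^{-2}$. Hence $\mathbb E[\|f(X)\|\mathbf 1_E]\le2\sqrt{\Pr(E)}$ for every event $E$.

Let $S=\sum_if(X_i)$. For fixed $\omega$, each cell $E$ of the encoder satisfies $\|\mathbb E[S\mathbf 1_E]\|^2/\Pr(E)\le4\tau^2$. Thus $\mathbb E\|\mathbb E[S\mid\omega,Q]\|^2\le4\tau^2M$. For a feasible code,

$$
\mathbb E\langle X,f(X)\rangle=\mathbb E\langle Y,S\rangle\le2\tau\sqrt{M\,\mathbb E\|Y\|^2}.
$$

The left side is at least $\int_0^\infty\min\{m\Pr(\|X\|>t),\sqrt{\Pr(\|X\|>t)}\}\,dt$. Let $m\to\infty$. ∎

***Proof of Lemma 2.*** Treat the positive and negative parts of each coordinate separately. It then suffices to consider a scalar $Z\ge0$. Put $z=\|Z\|_{2,1}$ and $l=\lceil\log_2\sqrt m\rceil$. Let $I_0=[0,1]$ and $I_j=(2^{j-1},2^j]$ for $1\le j\le l$.

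A level-$j$ bit is $\mathbf 1\{Z>U\}$, with $U$ uniform on $I_j$. Let $\beta_j$ be its mean. Then

$$
\sum_j|I_j|\beta_j=\mathbb E\min\{Z,2^l\},\qquad v:=\sum_j|I_j|\sqrt{\beta_j}\le\sqrt z+2z .
$$

The inequality uses $\beta_0\le z$ and $\beta_j\le\Pr(Z>2^{j-1})$ for $j\ge1$.

In the first batch, request $m_j=\lceil m2^{j-l}\rceil$ level-$j$ bits. If $N_j$ of them equal one, set $\tilde\beta_j=(N_j+1)/m_j$. The binomial law gives $\mathbb E\tilde\beta_j=\beta_j+1/m_j$ and $\beta_j\,\mathbb E[1/\tilde\beta_j]\le1$.

Let $\tilde v=\sum_j|I_j|\tilde\beta_j^{1/2}$. In the second batch, request $\lceil m|I_j|\tilde\beta_j^{1/2}/\tilde v\rceil$ level-$j$ bits, and estimate $\sum_j|I_j|\beta_j$ from their frequencies. Both batches contain $O(m)$ messages.

The estimate is conditionally unbiased for this sum. By the Cauchy–Schwarz and Minkowski inequalities, its variance is at most

$$
\frac1m\,\mathbb E\Big[\tilde v\sum_j|I_j|\beta_j\tilde\beta_j^{-1/2}\Big]\le\frac1m\Big(v+\sum_j\frac{|I_j|}{\sqrt{m_j}}\Big)v\le\frac{(v+7)v}{m}.
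$$

Since $t\sqrt{\Pr(Z>t)}\le z$, the truncation bias is at most $\int_{\sqrt m}^\infty\Pr(Z>t)\,dt\le z^2/\sqrt m$. ∎

***Proof of Lemma 3.*** We have

$$
\nabla F'-\nabla F=\sum_kp_k\,\mathbb E_{P_k}\big[(dP'_k/dP_k-1)\nabla F_k(\cdot,\xi)\big].
$$

Its value at $\mathbf w^*$ and its Lipschitz constant are both $O(R^{-1/2})$. This gives the first three claims. It also gives

$$
\nabla F'(\mathbf w)=\nabla F(\mathbf w)-\nabla F(\mathbf w')+O(R^{-1/2}\|\mathbf w-\mathbf w'\|).
$$

Expand both values of $\nabla F$ at $\mathbf w^*$ to obtain (4). Integrate (4) along the segment from $\mathbf w'$ to $\mathbf w$ to obtain (5). ∎

***Proof of Lemma 4.*** By Lemma 1(d) and Assumption 3, the sample gradients have bounded Lorentz norm on bounded sets. For large $R$, we have $\mathbf w'\in\mathcal B$, and an exact projected gradient step contracts the distance to $\mathbf w'$ by the factor $r$. By Lemma 2, the $L^2$ error of one run is at most

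$$
r^{j_*}\operatorname{diam}(\mathcal B)+C\sum_{j\le j_*}\frac{r^{j_*-j}}{\sqrt{cRr^{j_*-j}}}=O(R^{-1/2}).
$$

If two runs end within $t$ of $\mathbf w'$, then $\|\mathbf u-\mathbf w'\|\le3t$. Independence and Chebyshev's inequality give $\Pr(\sqrt R\|\mathbf u-\mathbf w'\|>t)=O(t^{-4})$. This proves uniform integrability.

By (4) and Lemma 2, the $i$-th gradient estimate in Step 2 is $hH\mathbf e_i+o(h)$ in probability. Symmetrization and clipping are continuous and fix $H$, so $\hat H\to H$ in probability. ∎

## B. Proof of Theorem 2

### B.1 Additional Notation

For each $k$, fix a finite partition $\mathcal P_k$ of the sample space. Let the entries of $f_k(\xi)\in\mathbb R^{m_k}$ be an orthonormal basis of the centered $\mathcal P_k$-measurable functions in $L^2(P_k)$. Define

$$
D_k=\mathbb E[X_kf_k^\top],\qquad \tilde X_k=\mathbb E[X_k\mid\mathcal P_k]=D_kf_k,\qquad S_k=\sum_{i=1}^\tau f_k(\xi_i).
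$$

For a deterministic $M$-ary encoder $Q$, let $J_Q=\operatorname{Cov}(\mathbb E[S_k\mid Q])$. Let $\mathcal K_k$ be the convex hull of these matrices. It contains all their mixtures, since they form a bounded set in finite dimension.

### B.2 Key Lemma

**Lemma 5** (From information to a code). *For every $J\in\mathcal K_k$ and $\delta>0$,*

$$
\operatorname{tr}\big(D_k(J+\delta I)^{-1}D_k^\top\big)\ge\frac{V(\tilde X_k)}{\big(1+2d\sqrt\delta\,\|f_k\|_{L^\infty}\big)^2}.
$$

We also use the matrix van Trees inequality (Van Trees, 1968; Gill & Levit, 1995). Consider a smooth model with Fisher information $\mathcal I(\theta)$. Let the coordinates of $\theta$ have independent prior densities $h^{-1}\cos^2(\pi x/(2h))$ on $[-h,h]$. Then, for every matrix $D$ and estimator $\hat t$,

$$
\mathbb E\|\hat t-D\theta\|^2\ge\operatorname{tr}\Big(D\big(\mathbb E\mathcal I(\theta)+\pi^2h^{-2}I\big)^{-1}D^\top\Big).\tag{10}
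$$

### B.3 Completing the Proof of Theorem 2

**Reduction to estimation.** Consider the laws $P_{k,\theta}=(1+\theta_k^\top f_k)P_k$. Use the prior in (10) with $h=c_0a/\sqrt R$. The constant $c_0>0$ depends only on the $f_k$, and is chosen so that all these laws lie in $\mathcal U_{a/\sqrt R}$.

Write $F_\theta$ and $\mathbf w_\theta$ for the objective and its minimizer, and put $D\theta=\sum_kp_kD_k\theta_k$. Then $\nabla F_\theta(\mathbf w^*)=H^{1/2}D\theta$. By (4),

$$
H^{1/2}(\mathbf w^*-\mathbf w_\theta)=D\theta+o(R^{-1/2}).
$$

By Lemma 3, there is a constant $C$ such that every point farther than $C/\sqrt R$ from $\mathbf w^*$ has larger loss than $\mathbf w^*$, for every $\theta$. We may therefore assume $\|\hat{\mathbf w}-\mathbf w^*\|\le C/\sqrt R$. With $\hat t=H^{1/2}(\mathbf w^*-\hat{\mathbf w})$, equation (5) gives

$$
F_\theta(\hat{\mathbf w})-F_\theta(\mathbf w_\theta)=\tfrac12\|\hat t-D\theta\|^2+o(1/R),\tag{11}
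$$

uniformly over protocols and $\theta$.

**Information in the transcript.** Reveal the schedule and all coins to the server. Given these, the transcript takes finitely many values. Its probabilities are polynomials in $\theta$, and its support does not depend on $\theta$. Thus (10) applies.

Because clients are stateless, each message is $Q(\xi_1,\dots,\xi_\tau)$ for fresh samples and an encoder $Q$ determined by the coins and earlier messages. Since $f_k$ is bounded, uniformly over $Q$ and its values $y$,

$$
\Pr\nolimits_\theta(Q=y)=\Pr\nolimits_0(Q=y)\,\big(1+O(\|\theta\|)\big),
$$

$$
\nabla_{\theta_k}\Pr\nolimits_\theta(Q=y)=\Pr\nolimits_0(Q=y)\,\big(\mathbb E[S_k\mid Q=y]+O(\|\theta\|)\big).
$$

The conditional Fisher information of this message is therefore $J_Q+O(R^{-1/2})$ in block $k$, and zero elsewhere.

The scores of successive messages are martingale differences, so their information matrices add. Each client sends $KR/N$ messages in expectation. Hence $\mathbb E\mathcal I(\theta)$ is block diagonal, with blocks

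$$
\frac{KR}{N}\big(J_k+O(R^{-1/2})\big),\qquad J_k\in\mathcal K_k .
$$

Set $\delta=2\pi^2N/(Kc_0^2a^2)$. For large $R$, (10) and (11) give

$$
T\,\mathcal R_{R,a}\ge\frac{\tau N}{2K}\sum_kp_k^2\operatorname{tr}\big(D_k(J_k+\delta I)^{-1}D_k^\top\big)-o(1).
$$

Apply Lemma 5, and let $R\to\infty$ and then $a\to\infty$. The quantity in Theorem 2 is at least $\frac{\tau N}{2K}\sum_kp_k^2V(\tilde X_k)$.

**Refining the partitions.** Partition $\{\|X_k\|\le s\}$ into finitely many cells on which $X_k$ varies by at most $1/s$, and use $\{\|X_k\|>s\}$ as one further cell. Then $\tilde X_k\to X_k$ almost surely as $s\to\infty$.

If $\|X_k\|_{2,1}<\infty$, then

$$
\|X_k-\tilde X_k\|_{2,1}\le\frac1s+\big\|X_k\mathbf 1\{\|X_k\|>s\}\big\|_{2,1}+\big\|X_k\mathbf 1\{\|X_k\|>s\}\big\|_{L^2}\to0 .
$$

By (3), $V(\tilde X_k)\to V(X_k)$.

If $\|X_k\|_{2,1}=\infty$, Fatou's lemma gives $\|\tilde X_k\|_{2,1}\to\infty$. Lemma 1(d) then gives $V(\tilde X_k)\to\infty$. This proves the theorem in both cases. ∎

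### B.4 Deferred Proof of the Key Lemma

***Proof of Lemma 5.*** Drop the index $k$, and let $t$ be the left side. Choose a random encoder $Q_\omega$ with $\mathbb EJ_{Q_\omega}=J$, and define the code

$$
Y=D(J+\delta I)^{-1}\,\mathbb E[S\mid\omega,Q_\omega].
$$

Then $\mathbb E\|Y\|^2\le t$, and

$$
\mathbb E[\varphi_Yf^\top]=\mathbb E[YS^\top]=D(J+\delta I)^{-1}J .
$$

Since the entries of $f$ form an orthonormal basis, $\mathbb E[\varphi_Y\mid\mathcal P]=X'$, where $X'=D(J+\delta I)^{-1}Jf$. Lemma 1(a) gives $V(X')\le t$.

Moreover, $\tilde X-X'=\delta D(J+\delta I)^{-1}f$ and $\|\delta D(J+\delta I)^{-1}\|_F^2\le\delta t$. By (3),

$$
\sqrt{V(\tilde X)}\le\sqrt t+2d\sqrt{\delta t}\,\|f\|_{L^\infty}.\qquad∎
$$

## C. Proof of Theorem 3

(a) This follows from Lemma 1(c) and (d).

(b) Write $X=X_k$. The code (9) gives the upper bound.

For the lower bound, write $X=\Phi^{-1}(U)$ with $U$ uniform on $(0,1)$, and let

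$$
f(u)=\frac{2u-1}{2\sqrt{u(1-u)}}.
$$

This function is increasing and centered, and $\int_v^1f=\sqrt{v(1-v)}$. By rearrangement, every event $E$ satisfies

$$
|\mathbb E[f(U)\mathbf 1_E]|\le\sqrt{\Pr(E)(1-\Pr(E))},\qquad \mathbb E[|f(U)|\mathbf 1_E]\le2\sqrt{\Pr(E)} .
$$

For fixed $\omega$, a feasible code $Y$ takes two values. The second inequality shows that $Yf(U)$ is integrable. The first gives $\mathbb E[Yf(U)\mid\omega]\le\sqrt{\operatorname{Var}(Y\mid\omega)}$. Since $\tau=1$, we have $\mathbb E[Y\mid U]=X$. Fubini's theorem now yields

$$
\int\sqrt{\Phi(1-\Phi)}\,dt=\mathbb E[Xf(U)]=\mathbb E[Yf(U)]\le\sqrt{\mathbb EY^2}.
$$

(c) Let $O$ be a shared Haar-distributed orthogonal matrix, and let $\Theta$ be uniform on the unit sphere. For a unit vector $x$, put

$$
v(x)=\frac{O^\top\operatorname{sign}(Ox)}{d\,\mathbb E|\Theta_1|}.
$$

Rotation invariance gives $\mathbb Ev(x)=x$. Since $\mathbb E|\Theta_1|\ge\sqrt{2/(\pi d)}$, we have $\|v(x)\|^2\le\pi/2$.

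Round $\|\bar X_k\|$ without bias to one of $2^{32}$ equally spaced values in $[0,\|X_k\|_{L^\infty}]$. Multiply the result by $v(\bar X_k/\|\bar X_k\|)$, with output zero if $\bar X_k=0$. This code is unbiased for $\bar X_k$ and uses $d+32$ bits.

On a dataset of $n_k$ points, $\|X_k\|_{L^\infty}^2\le n_k\mathbb E\|X_k\|^2$. Also $\mathbb E\|X_k\|^2\le\sigma^2/\mu$. Therefore

$$
\tau V(X_k)\le\frac\pi2\Big(1+\frac{\tau n_k}{2^{64}}\Big)\frac{\sigma^2}{\mu}\le\frac{2\sigma^2}{\mu}.\qquad∎
$$

## D. Proof of Theorem 4

### D.1 Additional Notation

Center $X$. In this section $X_1,\dots,X_\tau$ are independent copies of $X$, and $S=\tau^{-1/2}\Sigma^{-1/2}\sum_iX_i$.

### D.2 Completing the Proof of Theorem 4

**Lower limit.** Consider feasible codes $Y$ along a sequence $\tau\to\infty$ on which $\tau\mathbb E\|Y\|^2$ is bounded. The influence constraint gives $\mathbb E[\sqrt\tau\,YS^\top]=\Sigma^{1/2}$.

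The central limit theorem and equality of second moments allow a coupling, independent of $\omega$, with $\mathbb E\|S-Z\|^2\to0$. Hence

$$
C_\tau:=\mathbb E[\sqrt\tau\,YZ^\top]\to\Sigma^{1/2}.
$$

Generate the inputs from $Z$ using extra independent randomness, and include it in $\omega$. The message $Q$ is now a randomized $M$-ary function of $Z$. Thus $\hat Z=\mathbb E[Z\mid\omega,Q]$ has covariance $J\in\mathcal J_M$.

Since $C_\tau=\mathbb E[\sqrt\tau\,Y\hat Z^\top]$ is eventually invertible, so is $J$. Projecting $Y$ onto the linear span of $\hat Z$ gives

$$
\tau\mathbb E\|Y\|^2\ge\operatorname{tr}(C_\tau J^{-1}C_\tau^\top)\ge(1-o(1))\,W(\Sigma).
$$

**Upper limit.** Fix an invertible $J\in\mathcal J_M$, realized by a finite mixture of encoders $Q_\omega$. Let $y_\omega(z)=\mathbb E[Z\mid Q_\omega(Z)=Q_\omega(z)]$, with value zero on null cells. These functions are bounded.

Fix $c\in(0,1)$ and let $Z'$ be an independent copy of $Z$. Let $Y$ be the centered version of

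$$
\frac{1}{c\sqrt\tau}\,\Sigma^{1/2}J^{-1}\,y_\omega\big(cS+\sqrt{1-c^2}\,Z'\big).
$$

Gaussian smoothing makes the conditional moments of $y_\omega$ bounded continuous functions of $S$. The central limit theorem therefore gives $\tau\mathbb E\|Y\|^2\to c^{-2}\operatorname{tr}(\Sigma J^{-1})$.

The function $\bar y(s)=\mathbb E\,y_\omega(cs+\sqrt{1-c^2}Z')$ has a bounded continuous derivative. Gaussian integration by parts gives $\mathbb E\nabla\bar y(Z)=cJ$. With $S'=S-\tau^{-1/2}\Sigma^{-1/2}X_1$, the influence of $Y$ is

$$
\varphi_Y(x)=c^{-1}\Sigma^{1/2}J^{-1}\sqrt\tau\;\mathbb E\big[\bar y(S'+\tau^{-1/2}\Sigma^{-1/2}x)-\bar y(S)\big].
$$

It converges to $x$ pointwise and is bounded by $C(1+\|x\|)$, uniformly in $\tau$. Hence the centered vector $\Delta=X-\varphi_Y(X)$ tends to zero in $L^4$.

The mean $\bar\Delta$ of $\tau$ copies satisfies $\mathbb E\|\bar\Delta\|^4\le3\tau^{-2}\mathbb E\|\Delta\|^4$. By Lemma 1(c), $\tau V(\Delta)\to0$. Lemma 1(a) and (b) now give

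$$
\limsup_{\tau\to\infty}\tau V(X)\le c^{-2}\operatorname{tr}(\Sigma J^{-1}).
$$

Let $c\to1$ and take the infimum over $J$.

**Part (a).** Every $J\in\mathcal J_M$ has $\operatorname{tr}J\le d(1-D)$, and $\operatorname{tr}J^{-1}\ge d^2/\operatorname{tr}J$. Conversely, a uniformly random rotation of a quantizer replaces $J$ by $(\operatorname{tr}J/d)I$. Apply this to nearly optimal quantizers.

**Part (b).** Work in an eigenbasis of $\Sigma$. The Gaussian maximum-entropy bound gives $-\frac12\log_2\det(I-J)\le\log_2M=d$ for each encoder. By convexity, the same holds throughout $\mathcal J_M$.

By Hadamard's inequality, the rates $b_i=-\frac12\log_2(1-J_{ii})$ sum to at most $d$. Since $(J^{-1})_{ii}\ge1/J_{ii}$, $W(\Sigma)$ is at least the stated minimum.

For the converse, take feasible rates $b_i$ and a small $\eta>0$. Round $(1-3\eta)b_i$ up to a multiple of $\eta$ and cap it at $1/\eta$. Call the result $b_i'$. These rates take finitely many values, depending only on $\eta$. By concavity of $1-4^{-b}$,

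$$
\sum_ib'_i\le(1-2\eta)d,\qquad 1-4^{-b_i'}\ge(1-3\eta)(1-4^{-b_i}).
$$

The Gaussian rate-distortion theorem (Cover & Thomas, 2006, Chapter 10) provides a block length $m=m(\eta)$ with the following property. For each of these values $b'$, some quantizer of $\mathcal N(0,I_m)$ has at most $2^{m(b'+\eta)}$ cells and mean squared error at most $m4^{-b'}$.

Group coordinates of equal rate into blocks of length $m$. Pad the incomplete blocks with shared Gaussian variables. Rotate each block at random and apply its quantizer. This uses at most $(1-\eta)d+O_\eta(1)\le d$ bits for large $d$, and gives $J\succeq\operatorname{diag}(1-4^{-b_i'})$.

Thus, for $d\ge d_0(\eta)$, $W(\Sigma)$ is at most $(1-3\eta)^{-1}$ times the stated minimum, whatever $\Sigma$ is. ∎
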